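# WHICH SUPERADDITIVE FUNCTIONS COME FROM 0-1 INEQUALITIES?

Claude

*Autonomous unpublished manuscript*

Every facet of the 0-1 master knapsack polytope with right-hand side $b$ has a superadditive lifting function on $\{0,\dots,b\}$. We prove that recognizing these functions is NP-complete, even when the candidate is given by its full table of values and is an extreme superadditive function. For some $\varepsilon>0$ and infinitely many $b$, the convex hull of the normalized lifting functions needs at least $2^{b^{\varepsilon}}$ linear inequalities, even with additional variables. Recognizing the superadditive lifting functions of 0-1 cyclic group problems is NP-hard.

## 1. Introduction

For integer variables without upper bounds, the passage between facets and functions works in both directions. Gomory [10] showed that the nontrivial facets of a master group polyhedron are the vertices of a polytope given by quadratically many subadditivity and complementarity conditions. Aráoz [3] did the same for master knapsack problems; see also [2].

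For 0-1 variables one direction was supplied by Wolsey [18]. He proved that every maximal inequality for the Master Polytope of Hammer, Johnson and Peled [12] has a superadditive lifting function. He proposed searching for facets by starting from an extreme ray of the cone of superadditive functions, and observed that this often succeeds. In his example, with right-hand side 5, it succeeds for all six rays. Superadditivity has since become the basis of sequence independent lifting [11], [17], where one starts from an inequality and looks for a function.

Here we ask the converse question: *which superadditive functions are lifting functions of 0-1 inequalities?* We show that no answer of Gomory's kind exists, already for a single constraint with right-hand side $b$.

(a) Given the table of an extreme superadditive function, it is NP-complete to decide whether it is the lifting function of a facet of the Master Polytope. The same holds with "any tight valid inequality" in place of "facet" (Theorem 4.6).

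(b) Taking convex hulls does not help. For some $\varepsilon>0$ and infinitely many $b$, the convex hull of the normalized lifting functions of facets has extension complexity at least $2^{b^\varepsilon}$. So does the convex hull of the normalized facets themselves, written with the coefficients of equal columns in decreasing order (Theorem 4.7). No complexity assumption is involved.

The closest results on knapsack polytopes that we know are the hardness of recognizing and lifting facets [5], [6], [13], and the lower bounds on extension complexity in [4], [16]. These depend on $b$ being very large compared with the number of variables. Our statements are measured against $b$ itself. On that scale dynamic programming evaluates any lifting function in polynomial time, and gives a compact extended formulation of the Master Polytope.

The combinatorial core is that it is NP-complete to recognize the set of all subset sums of a multiset of positive integers (Theorem 3.6). Kim and Roush [15] proved NP-completeness for sets of the form $A+B$, and Abboud, Fischer, Safier and Wallheimer [1] for sets of the form $A+A$. Here the number of summands is free but each must be a pair $\{0,a\}$, and we use a different reduction.

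In §2 we fix notation and exhibit an extreme ray for $b=6$ that is not a lifting function. In §3 we treat subset sums. In §4 we transfer them to a face of the superadditive cone and prove (a) and (b). In §5 we turn to the 0-1 group problem, and §6 lists some remaining questions.

## 2. Lifting functions and superadditivity

We write $[s,t]$ for the set of *integers* from $s$ to $t$. Until §5 we consider sets

$$\sum_{j=1}^n a_jx_j\le b,\qquad x_j\in\{0,1\},\tag{P}$$

with *weights* $a_j\in[1,b]$, and inequalities

$$\sum_{j=1}^n\pi_jx_j\le\pi_0\tag{1}$$

with real coefficients.

NOTATION 2.1. For $\lambda\in[0,b]$,

$$G(\lambda)=\max\Big\{\sum_j\pi_jx_j\ \Big|\ \sum_ja_jx_j\le\lambda,\ x_j\in\{0,1\}\Big\},\qquad \beta(\lambda)=G(b)-G(b-\lambda).$$

We always take (1) to be valid and tight, so that $\pi_0=G(b)$, and we call $\beta$ its *lifting function*. (Lifting is called projection in [18].) As $G(0)=0$,

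$$G(\lambda)=\beta(b)-\beta(b-\lambda).\tag{2}$$

DEFINITION 2.2. $\Delta(b)$ is the cone of functions $\delta\ge0$ on $[0,b]$ with $\delta(0)=0$ and $\delta(\lambda)+\delta(\mu)\le\delta(\lambda+\mu)$ whenever $\lambda+\mu\le b$. A function $\delta\in\Delta(b)$ is *realizable* if it is the lifting function of some inequality (1) for some set P with right-hand side $b$.

Members of $\Delta(b)$ are nondecreasing, and realizability is unaffected by positive scaling.

With $k(\lambda)=\lfloor b/\lambda\rfloor$, the Master Polytope is the convex hull of the solutions of

$$\sum_{\lambda=1}^b\sum_{j=1}^{k(\lambda)}\lambda x_\lambda^j\le b,\qquad x_\lambda^j\in\{0,1\}.\tag{MP}$$

It has full dimension $N=\sum_\lambda k(\lambda)$. We denote the coefficient of $x_\lambda^j$ by $\pi_\lambda^j$.

An inequality is *maximal* if no coefficient can be increased without loss of validity. Equivalently, every variable equals 1 at some feasible point where the inequality is tight. The *nontrivial* facets, namely those other than $x_\lambda^j\ge0$, are maximal and have $\pi_0>0$.

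THEOREM 2.3 [18, Theorems 2.7(iii) and 4.1]. *An inequality for MP is maximal if and only if $\beta\in\Delta(b)$ and $\pi_\lambda^j\ge\beta(\lambda)$ for all $\lambda,j$. In that case $\beta(\lambda)=\min_j\pi_\lambda^j$ for all $\lambda\in[1,b]$.*

The next lemma is an application of the unique lifting property in [18, Theorem 3.2]. We shall need the construction in its proof.

LEMMA 2.4. *Every realizable function is the lifting function of a maximal inequality for MP.*

PROOF. Let (1) have lifting function $\delta\in\Delta(b)$. By (2) and superadditivity, $G(\mu)+\delta(\lambda)\le G(\mu+\lambda)$. Hence a new variable of weight $\lambda$ and coefficient $\delta(\lambda)$ leaves $G$ unchanged.

For each $\lambda$ add $k(\lambda)$ such variables, and then keep only the $k(\lambda)$ variables of weight $\lambda$ with the largest coefficients. No feasible point uses more than this number, so $G$ is again unchanged. The result is maximal by Theorem 2.3. ∎

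REMARK 2.5. If the variables range over all nonnegative integers, $G$ is itself superadditive. A superadditive lifting function then satisfies $\delta(\lambda)+\delta(b-\lambda)=\delta(b)$. Conversely, every $\delta\in\Delta(b)$ satisfying these equations is the lifting function of $\sum_\lambda\delta(\lambda)x_\lambda\le\delta(b)$. In that setting our question is answered by a face of $\Delta(b)$.

EXAMPLE 1. Take $b=6$ and

| $\lambda$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\delta^*(\lambda)$ | 0 | 2 | 3 | 4 | 5 | 6 |

This function spans an extreme ray of $\Delta(6)$. Indeed it is determined up to scale by the tight constraints $\delta(1)=0$, $\delta(4)=2\delta(2)$, $\delta(5)=\delta(2)+\delta(3)$ and $\delta(6)=\delta(2)+\delta(4)=2\delta(3)$. It violates

$$3\delta(2)+2\delta(3)\le\delta(1)+\delta(5)+\delta(6),\tag{3}$$

which we claim holds for every realizable $\delta$.

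Any inequality (1) has $G(6)\ge G(5)+G(1)$ or $G(5)\le G(4)+G(1)$. This is clear if $G(1)=0$. Otherwise $G(1)=\pi_j$ for some $j$ with $a_j=1$, and the alternatives correspond to $x_j=0$ and $x_j=1$ in a solution attaining $G(5)$.

By (2), either $\delta(1)+\delta(5)\ge\delta(6)$ or $\delta(1)+\delta(6)\ge\delta(2)+\delta(5)$. The right side of (3) is then at least $2\delta(6)$ or $\delta(2)+2\delta(5)$, respectively. Superadditivity gives (3) in both cases.

## 3. Sets of subset sums

DEFINITION 3.1. For a finite multiset $I$ of positive integers, $\Sigma(I)$ is the set of sums of its submultisets, including 0. A set of the form $\Sigma(I)$ is a *subset-sum set*.

Let $V$ be a set of $n\ge2$ elements. Let $\mathcal C$ be a family of nonempty subsets of $V$, each of size at most 3 and none containing another. A *transversal* is a set $T\subseteq V$ meeting every $C\in\mathcal C$. It is *exact* if $|T\cap C|=1$ for every $C\in\mathcal C$.

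We shall prescribe a set of sums that can only be produced by choosing a transversal. Certain larger sums will then reveal which members of $\mathcal C$ are met twice. The first step is a standard construction of a superimposed code in the sense of Kautz and Singleton [14].

LEMMA 3.2. *In polynomial time one can find $d=O(\log n)$ and vectors $w_v\in\{0,1\}^d$, $v\in V$, with the following property. If $C\subseteq V$, $1\le|C|\le3$, and $p_C$ is the coordinatewise maximum of the $w_v$ with $v\in C$, then*

$$w_v\le p_C\quad\text{if and only if}\quad v\in C.\tag{4}$$

PROOF. Each of the $O(n^4)$ pairs $(v,C)$ with $v\notin C$ needs a coordinate that is 1 on $v$ and 0 on $C$. A uniformly random coordinate serves a given pair with probability at least $1/16$. Fixing its $n$ bits one at a time by conditional expectations, we find a coordinate serving at least $1/16$ of the pairs not yet served. After $O(\log n)$ coordinates none remains. ∎

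In particular $w_v\le w_{v'}$ only if $v=v'$. Let $B=\{0,1,2\}^d$, and let $\mathbf 2=(2,\dots,2)$. For $C\in\mathcal C$ put

$$R_C=\{u\in\mathbb Z^d\mid u_i\in\{1,2\}\text{ if }(p_C)_i=1,\ \ u_i\le0\text{ if }(p_C)_i=0\}.$$

Then $R_C$ contains $p_C$, and it contains $2p_C-w_v$ for every $v\in V$. Let

$$F=\{e\in[-2,3]^d\mid (e+B)\cap R_C=\emptyset\ \text{ for all }C\in\mathcal C\}.$$

Finally, in $\mathbb Z^{d+1}$ define $D=B\times\{0,1\}$ and, for $T\subseteq V$,

$$X_T=\{(w_v,0)\mid v\in T\}\ \cup\ \{(w_v,1)\mid v\in V\}\ \cup\ \{(e,-1)\mid e\in F\}.$$

Put $Y=X_V+D$.

LEMMA 3.3. (i) *If $T$ is a transversal, then $X_T+D=Y$.*

(ii) *If $X\subseteq\mathbb Z^{d+1}$ and $X+D=Y$, then $\{v\mid(w_v,0)\in X\}$ is a transversal.*

(iii) *For $T\subseteq V$ and $C\in\mathcal C$, there are distinct $y,y'\in X_T$ with $(2p_C,0)\in y+y'+D$ if and only if $|T\cap C|\ge2$.*

PROOF. (i) Let $u\in w_v+B$ with $v\in V$. We must show that $(u,0)$ and $(u,1)$ lie in $X_T+D$. The second lies in $(w_v,1)+D$. The first lies in $X_T+D$ if $u\in F+B$, so suppose that $u\notin F+B$.

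As $u\in[0,3]^d$, both $u$ and $u-\mathbf 2$ lie in $[-2,3]^d$, and neither is in $F$. So $u+B$ meets some $R_C$, and $u-\mathbf 2+B$ meets some $R_{C'}$. It follows that

$$p_{C'}\le u\le2p_C.$$

Hence $p_{C'}\le p_C$. By (4), $C'\subseteq C$, and therefore $C'=C$. Choosing $v'\in T\cap C$ we get $w_{v'}\le u\le\mathbf 2$, so $(u,0)\in(w_{v'},0)+D$.

(ii) Let $C\in\mathcal C$. Since $(p_C,0)\in Y$, some $(u,\tau)\in X$ has $p_C\in u+B$ and $\tau\in\{0,-1\}$. If $\tau=-1$, then $(p_C,-1)\in Y$. This gives $p_C\in F+B$, contrary to $p_C\in R_C$.

So $\tau=0$, and $Y$ contains $(u,1)$ and $(u+\mathbf 2,1)$. The points of $Y$ with last coordinate 1 are those of $\bigcup_v(w_v+B)\times\{1\}$. Therefore $w_v\le u\le w_{v'}$ for some $v,v'$, which forces $u=w_v$. As $u\le p_C$, (4) gives $v\in C$.

(iii) If $v\ne v'$ lie in $T\cap C$, then $2p_C-w_v-w_{v'}\in B$, and we take $y=(w_v,0)$, $y'=(w_{v'},0)$.

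Conversely, the last coordinates of $y$ and $y'$ must add up to $0$ or $-1$. If one of the two points were $(e,-1)$, the other would be $(w_v,0)$ or $(w_v,1)$. Then $2p_C-w_v\in(e+B)\cap R_C$, which is impossible. So $y=(w_v,0)$ and $y'=(w_{v'},0)$ with distinct $v,v'\in T$. Now $w_v+w_{v'}\le2p_C$, and (4) gives $v,v'\in C$. ∎

We next pass from vectors to integers. The set $J$ below absorbs unwanted cross terms, which is also the purpose of the masks in [1].

LEMMA 3.4. *In polynomial time one can find integers $c_0<c$ bounded by a polynomial in $n$, a set $A$ with $0\in A\subseteq[0,c]$, and integers $h_C\in[c_0+1,c]\setminus A$ for $C\in\mathcal C$, such that:*

(i) *If $\Sigma(I)$ agrees with $A$ on $[0,c_0]$, there is a transversal $T$ such that $h_C\in\Sigma(I)$ whenever $|T\cap C|\ge2$.*

(ii) *For every transversal $T$ there is an $I$ such that $\Sigma(I)$ agrees with $A$ on $[0,c_0]$, and $h_C\in\Sigma(I)$ if and only if $|T\cap C|\ge2$. If $T$ is exact, this $I$ has $\Sigma(I)\cap[0,c]=A$.*

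PROOF. Let $\varphi(y)=\sum_{i=1}^{d+1}17^{i-1}y_i$, $K=17^{d+1}$ and $M=10K$. On $[-8,8]^{d+1}$ the additive map $\varphi$ is injective and $|\varphi|<K$. This box contains $D$, $Y+D$, $X_V+X_V+D$ and the points $(2p_C,0)$.

Let $I_0$ consist of two copies each of $1,17,\dots,17^{d-1}$ and one copy of $17^d$. Then $\Sigma(I_0)=\varphi(D)$. Define

$$c_0=15K,\qquad c=21K,\qquad h_C=2M+\varphi(2p_C,0),$$

$$J=\{t\in[c_0+1,c]\mid h_C\notin t+\varphi(D)\ \text{ for all }C\in\mathcal C\},$$

$$A=\varphi(D)\ \cup\ \big(M+\varphi(Y)\big)\ \cup\ \big((J+\varphi(D))\cap[0,c]\big).$$

The three parts of $A$ lie in $[0,K-1]$, $[9K,11K]$ and $[c_0+1,c]$, and no $h_C$ belongs to $A$. Since $d=O(\log n)$, all these objects have polynomial size and can be listed in polynomial time.

(i) Let $I'$ consist of the members of $I$ smaller than $K$. As $A$ misses $[K,2K]$, no partial sum of $I'$ reaches $K$. Hence $\Sigma(I')=\Sigma(I)\cap[0,K-1]=\varphi(D)$.

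The other members of $I$ not exceeding $c_0$ form, apart from repetitions, a set $M+\varphi(X)$ with $X\subseteq Y$. Any two of them have sum greater than $c_0$. Therefore $M+\varphi(X+D)=M+\varphi(Y)$, and so $X+D=Y$.

Let $T$ be the transversal given by Lemma 3.3(ii). If $v\ne v'$ lie in $T\cap C$, then

$$h_C=\big(M+\varphi(w_v,0)\big)+\big(M+\varphi(w_{v'},0)\big)+\varphi(2p_C-w_v-w_{v'},0)\in\Sigma(I).$$

(ii) Take $I=I_0\cup(M+\varphi(X_T))\cup J$. Apart from members of $I_0$, a sum not exceeding $c$ uses either at most two members of $M+\varphi(X_T)$, or a single member of $J$. So $\Sigma(I)\cap[0,c]$ is the union of the sets

$$\varphi(D),\qquad M+\varphi(X_T+D),\qquad(J+\varphi(D))\cap[0,c],\qquad2M+\varphi(y+y'+D),$$

where $y\ne y'$ range over $X_T$. By Lemma 3.3(i) the first three make up $A$. The sets of the last kind lie above $c_0$. By Lemma 3.3(iii), one of them contains $h_C$ exactly when $|T\cap C|\ge2$.

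If $T$ is exact, none of them contains any $h_C$. Then every $2M+\varphi(y+y')$ belongs to $J$, and these sets add nothing to $A$. ∎

It remains to remove the truncation at $c$.

LEMMA 3.5. *For any set $A$ with $0\in A\subseteq[0,c]$, let $W=6(c+1)^2$ and*

$$A^+=A\ \cup\ [c+1,W-c-1]\ \cup\ (W-A).$$

*Then $A^+$ is a subset-sum set if and only if $A=\Sigma(I)\cap[0,c]$ for some $I$.*

PROOF. Necessity holds because $A^+\cap[0,c]=A$.

For sufficiency take $I$ minimal, and insert its members one at a time. Each insertion must create a new sum in $[1,c]$, since otherwise that member could be omitted. So $I$ has at most $c$ members, each at most $c$.

Add to $I$ the numbers $c+2,\dots,2c+1$, together with $3(c+1)$ copies of $c+1$. Then add one more number to bring the total to $W$. This last number is at least

$$3(c+1)^2-c^2-\tfrac32c(c+1)>c,$$

so the sums in $[0,c]$ are unchanged. Every integer in $[c+1,W/2]$ is now a sum: use one number from $[c+1,2c+1]$ and further copies of $c+1$. Finally, the set of sums is symmetric under $s\mapsto W-s$. Hence it equals $A^+$. ∎

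THEOREM 3.6. *Given the incidence vector of a set $S$ with $\{0,W\}\subseteq S\subseteq[0,W]$, it is NP-complete to decide whether $S$ is a subset-sum set.*

PROOF. A multiset $I$ with $\Sigma(I)=S$ has total $W$, so it is a certificate that can be checked in polynomial time.

Deciding whether a family of three-element sets has an exact transversal is NP-complete. This is one-in-three satisfiability without negations [8, problem LO4]. Given such a family, construct $A$ as in Lemma 3.4 and put $S=A^+$.

If an exact transversal exists, $S$ is a subset-sum set by Lemmas 3.4(ii) and 3.5. If $S=\Sigma(I)$, then no $h_C$ lies in $\Sigma(I)$, and the transversal of Lemma 3.4(i) is exact. ∎

## 4. The master polytope

Fix $W\ge1$, and put

$$\ell=2W+1,\qquad b=3\ell+1=6W+4,\qquad f(\lambda)=\Big\lfloor\frac{\lambda-1}{3}\Big\rfloor.$$

DEFINITION 4.1. A real vector $z=(z_0,\dots,z_\ell)$ is *admissible* if $0\le z_i\le1$ for all $i$, $z_0=z_W=1$, and $z_i=0$ for $i>W$. For admissible $z$ let $\delta_z(0)=0$ and

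$$\delta_z(3j+1)=j-z_{\ell-j}\quad(0\le j\le\ell),\qquad\delta_z(3j+2)=\delta_z(3j+3)=j\quad(0\le j<\ell).$$

If $z$ is the incidence vector of a set $S$ with $\{0,W\}\subseteq S\subseteq[0,W]$, we write $\delta_S$.

Thus on $[1,b]$ the function $\delta_S$ is $f$ lowered by one at the points of $b-3S$. Every $\delta_z$ has $\delta_z(b)=2W$. By (2), an inequality has lifting function $\delta_z$ if and only if

$$G(3i)=f(3i)+z_i\quad(0\le i\le\ell),\qquad G(b)=f(b)-1,\qquad G(\lambda)=f(\lambda)\ \text{ otherwise}.\tag{5}$$

Note that $f(3i)=i-1$, also for $i=0$.

LEMMA 4.2. *The nonnegative multiples of the functions $\delta_z$ form a face of $\Delta(b)$. In particular each $\delta_S$ spans an extreme ray of $\Delta(b)$.*

PROOF. We have $\delta_z(1)=0=f(1)$, and $0\le f(\nu-1)\le\delta_z(\nu)\le f(\nu)$ for $\nu\ge2$. So for $\lambda,\mu\ge1$ with $\lambda+\mu\le b$,

$$\delta_z(\lambda)+\delta_z(\mu)\le f(\lambda)+f(\mu)\le f(\lambda+\mu-1)\le\delta_z(\lambda+\mu).$$

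Hence $\delta_z\in\Delta(b)$. Every $\delta_z$ also lies in the face defined by the following equations:

- $\delta(1)=0$;
- $\delta(1)+\delta(\lambda)=\delta(\lambda+1)$ for $\lambda=3j+2$ with $0\le j<\ell$, for $\lambda=3j+1$ with $0\le j\le W$, and for $\lambda\in\{3W+3,\,3\ell\}$;
- $\delta(4)+\delta(3j+2)=\delta(3j+6)$ for $0\le j\le\ell-2$.

Conversely let $\delta$ lie in this face, and put $\sigma=\delta(4)$. By induction $\delta(3j+2)=\delta(3j+3)=j\sigma$ for $0\le j<\ell$. For $1\le j<\ell$, monotonicity puts $\delta(3j+1)$ between $(j-1)\sigma$ and $j\sigma$. The remaining equations give $\delta(3j+1)=j\sigma$ for $j\le W$, and $\delta(3j+1)=(j-1)\sigma$ for $j\in\{W+1,\ell\}$. So $\delta=\sigma\delta_z$ with $z$ admissible.

The face is therefore a cone over a cube, whose vertices are the functions $\delta_S$. ∎

LEMMA 4.3. *If $\delta_z$ is realizable, then $\{i\mid z_i=1\}$ is a subset-sum set.*

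PROOF. Let (1) have lifting function $\delta_z$, and let $S=\{i\mid z_i=1\}$. By (5), $G(\lambda)\le\lambda/3$, with equality exactly for $\lambda\in3S$. In particular $\pi_j\le G(a_j)\le a_j/3$ for every $j$.

Let $I$ be the multiset of the numbers $a_j/3$ for which $\pi_j=a_j/3$. Its members lie in $S$, so they are integers not exceeding $W$.

A 0-1 point of weight at most $3i$ has value $i$ if and only if its weight is exactly $3i$ and it uses only variables with $\pi_j=a_j/3$. Hence $\Sigma(I)\cap[0,\ell]=S$. As $S$ misses $[W+1,2W]$, no partial sum of $I$ can exceed $W$. So $\Sigma(I)=S$. ∎

LEMMA 4.4. *If $S$ is a subset-sum set with largest element $W$, then $\delta_S$ is the lifting function of a facet of MP.*

PROOF. Write $S=\Sigma(I)$ and $\delta=\delta_S$. We first realize $\delta$. Take a variable of weight $3a$ and coefficient $a$ for each member $a$ of $I$. Take also a variable of weight $\lambda$ and coefficient $\delta(\lambda)$ for each $\lambda\in[1,b]$. Since $\delta$ is superadditive and nondecreasing,

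$$G(\nu)=\max\{s+\delta(\nu-3s)\mid s\in S,\ 3s\le\nu\}.$$

By Definition 4.1,

$$s+\delta(\nu-3s)=\begin{cases}f(\nu)+1&\text{if }\nu=3s,\\ f(\nu)-1&\text{if }\nu=3i+1\text{ and }\ell-i+s\in S,\\ f(\nu)&\text{otherwise.}\end{cases}$$

For $\nu=b$ the second case holds for every $s$. For $\nu=3i+1<b$ it is avoided by taking $s=0$ if $i\le W$, and $s=W$ if $i>W$, since then $\ell-i+s>W$. Thus $G$ satisfies (5), and $\delta$ is realizable.

The construction of Lemma 2.4 now gives a maximal inequality $(\pi;\pi_0)$ for MP with lifting function $\delta$. In it, every variable whose weight $\lambda$ is not divisible by 3 has coefficient $\delta(\lambda)$.

By linear programming duality, $(\pi;\pi_0)$ is a sum of suitably scaled facets, each of which is tight wherever $(\pi;\pi_0)$ is tight. Every variable equals 1 at some such point, so these facets are maximal. Let $\delta_1,\dots,\delta_r$ be their lifting functions, and let $\delta'=\delta_1+\dots+\delta_r$. By Theorem 2.3 each $\delta_t$ lies in $\Delta(b)$, and $\delta'\le\delta$ because a sum of minima is at most the minimum of the sums.

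We claim that $\delta'=\delta$. Equality certainly holds at $\lambda$ if, within each of the $r$ facets, all variables of weight $\lambda$ have the same coefficient. There are three cases.

(a) $\lambda>b/2=3W+2$. There is only one variable of weight $\lambda$, so equality holds.

(b) $\lambda=3j+1$ with $j\le W$. In $\pi$, each variable of weight $\lambda$ has coefficient $j$, and the unique variable of weight $b-\lambda=3(\ell-j)$ has coefficient $\ell-j-1$. These add up to $\pi_0=\ell-1$. So each variable of weight $\lambda$ forms a tight point with that one variable. All these points are tight for each of the $r$ facets, and equality holds.

(c) Any other $\lambda\ge1$ is $3j+2$ or $3j+3$ with $j\le W$. By monotonicity and (b), $\delta'(\lambda)\ge\delta'(3j+1)=j=\delta(\lambda)$.

So $\delta=\delta_1+\dots+\delta_r$. By Lemma 4.2 some $\delta_t$ is a positive multiple of $\delta$, and rescaling that facet completes the proof. ∎

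Combining the three lemmas settles our question for all extreme rays of this face.

THEOREM 4.5. *Let $b=6W+4$ with $W\ge1$. The $2^{W-1}$ functions $\delta_S$ span distinct extreme rays of $\Delta(b)$, and the following are equivalent:*

(i) *$\delta_S$ is the lifting function of a facet of MP;*

(ii) *$\delta_S$ is realizable;*

(iii) *$S$ is a subset-sum set.*

*They hold for only $2^{O(\sqrt b)}$ of these rays.*

PROOF. Only the last statement remains. A subset-sum set with largest element $W$ comes from a partition of $W$, and there are $2^{O(\sqrt W)}$ partitions. ∎

EXAMPLE 2. For $W=3$ and $b=22$ there are four rays.

| $S$ | points where $f$ is lowered | lifting function of |
|---|---|---|
| $\{0,3\}$ | 13, 22 | a facet |
| $\{0,1,3\}$ | 13, 19, 22 | no inequality |
| $\{0,2,3\}$ | 13, 16, 22 | no inequality |
| $\{0,1,2,3\}$ | 13, 16, 19, 22 | a facet |

THEOREM 4.6. *Given the table of a rational function $\delta\in\Delta(b)$, each of the following questions is NP-complete:*

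(i) *Is $\delta$ realizable?*

(ii) *Is $\delta$ the lifting function of a facet of MP?*

*Both remain NP-complete when $\delta$ takes integer values in $[0,b]$ and spans an extreme ray of $\Delta(b)$.*

PROOF. Hardness follows from Theorems 3.6 and 4.5.

For membership of (i) in NP, Lemma 2.4 lets us work with the variables of MP, whose weights we number $a_1,\dots,a_N$. Put $g(\nu)=\delta(b)-\delta(b-\nu)$. For each $\nu\in[0,b]$ guess a 0-1 point $x^\nu$ of weight at most $\nu$. Then test the following linear system in $\pi$ and $U$, where $1\le r\le N$:

$$\pi x^\nu=g(\nu),\qquad U_0(\nu)=0,\qquad U_N(\nu)\le g(\nu),$$

$$U_r(\nu)\ge U_{r-1}(\nu),\qquad U_r(\nu)\ge U_{r-1}(\nu-a_r)+\pi_r\quad\text{if }\nu\ge a_r.$$

It has polynomial size. By the dynamic programming recursion, it is solvable for some guess exactly when some $\pi$ has $G=g$.

For (ii), guess $N$ affinely independent feasible points and a side of the hyperplane through them. Dynamic programming checks that the resulting inequality is valid and that its lifting function is a positive multiple of $\delta$. ∎

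By (2) it is also NP-hard to decide whether a table is the value function of a 0-1 knapsack problem. For knapsack problems without upper bounds, the value functions are simply the members of $\Delta(b)$; compare Gilmore and Gomory [9].

We now take convex hulls. Write each nontrivial facet of MP with $\pi_0=1$ and, as in [18], with $\pi_\lambda^1\ge\dots\ge\pi_\lambda^{k(\lambda)}$ for every $\lambda$. Define:

- $\Pi^*(b)$, the convex hull of these coefficient vectors;
- $L(b)$, the convex hull of their lifting functions;
- $L^+(b)$, the convex hull of all realizable functions with $\delta(b)=1$.

For variables without upper bounds, the three corresponding sets are one and the same polytope, and Remark 2.5 describes it by $O(b^2)$ constraints.

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. It does not increase on passing to a face or an affine image. Let $\mathrm{STAB}(\Gamma)$ be the convex hull of the incidence vectors of the stable sets of a graph $\Gamma$. Fiorini et al. [7] gave an infinite family of graphs with $\operatorname{xc}(\mathrm{STAB}(\Gamma))=2^{\Omega(\sqrt n)}$, where $n$ is the number of vertices.

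THEOREM 4.7. *There is an $\varepsilon>0$ such that, for infinitely many $b$, every polytope $Q$ with $L(b)\subseteq Q\subseteq L^+(b)$ has $\operatorname{xc}(Q)\ge2^{b^\varepsilon}$. For these $b$, also $\operatorname{xc}(\Pi^*(b))\ge2^{b^\varepsilon}$.*

PROOF. Let $\Gamma$ be a graph with vertex set $V_0$, $|V_0|=n$. Add a triangle on three new vertices $o,o',o''$, and join $o'$ to every vertex of $V_0$. Let $\mathcal C$ be the edge set of the enlarged graph. Apply Lemma 3.4, and put $W=6(c+1)^2$ and $b=6W+4$. Then $b\le n^{O(1)}$, and $b\to\infty$ with $n$ because $2^d\ge n$.

Let $\Phi$ be the set of functions $\delta_z/(2W)$ for which $z$ is admissible, agrees on $[0,c_0]$ with the incidence vector of $A$, and vanishes at $h_{\{o,o'\}}$ and $h_{\{o,o''\}}$. By Lemma 4.2, $\Phi$ is a face of the polytope $\{\delta\in\Delta(b)\mid\delta(b)=1\}$, which contains $L^+(b)$. Hence $Q\cap\Phi$ is a face of $Q$, and each of its points is a convex combination of realizable points of $\Phi$.

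Consider the affine map on $\Phi$ given by

$$y_v=1-z_{h_{\{v,o'\}}},\qquad v\in V_0.$$

We show that it maps $Q\cap\Phi$ onto $\mathrm{STAB}(\Gamma)$.

Take a realizable point of $\Phi$. By Lemma 4.3, $\{i\mid z_i=1\}=\Sigma(I)$ for some $I$, and this set agrees with $A$ on $[0,c_0]$. Let $T$ be the transversal of Lemma 3.4(i). It meets $\{o,o'\}$ and $\{o,o''\}$ exactly once each, and it meets $\{o',o''\}$. Therefore $o\notin T$ and $o'\in T$. It follows that $y_v=0$ for every $v\in T\cap V_0$. So $y$ is supported on the stable set $V_0\setminus T$. As $0\le y\le1$, it lies in $\mathrm{STAB}(\Gamma)$.

Conversely let $U\subseteq V_0$ be stable. Then $T=(V_0\setminus U)\cup\{o',o''\}$ is a transversal. Take $I$ from Lemma 3.4(ii), and put $S=(\Sigma(I)\cap[0,c])^+$. By Lemmas 3.5 and 4.4, $\delta_S/(2W)$ lies in $L(b)$. By Lemma 3.4(ii) it lies in $\Phi$, and its image is the incidence vector of $U$.

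Thus $\operatorname{xc}(Q)\ge\operatorname{xc}(\mathrm{STAB}(\Gamma))$, and the graphs of [7] give the first statement. By Theorem 2.3, the projection $\pi\mapsto(\pi_\lambda^{k(\lambda)})_\lambda$ maps $\Pi^*(b)$ onto $L(b)$. This gives the second. ∎

REMARK 4.8. A vertex of $\{\delta\in\Delta(b)\mid\delta(b)=1\}$ lies in $L^+(b)$ only if it is realizable. So Theorems 3.6 and 4.5 also show that membership in $L(b)$ and membership in $L^+(b)$ are NP-hard.

## 5. The 0-1 group problem

Consider the set

$$\sum_{j=1}^na_jx_j\equiv g_0\pmod q,\qquad x_j\in\{0,1\}.$$

Following [18, §5], let $H(g)$ be the maximum of $\sum_j\pi_jx_j$ over the 0-1 solutions with right-hand side $g$. The lifting function of the inequality $\sum_j\pi_jx_j\le H(g_0)$ is

$$\bar\beta(g)=H(g_0)-H(g_0-g),\qquad g\in\mathbb Z_q.$$

In this setting three function values are enough for hardness.

THEOREM 5.1. *Given $q$, $g_0$ and the table of a superadditive function $\delta:\mathbb Z_q\to\{0,-1,-2\}$, it is NP-hard to decide whether $\delta=\bar\beta$ for some choice of $n$, $a$ and $\pi$.*

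PROOF. Given $S$ as in Theorem 3.6, with $W\ge1$, take $q=2W+1$ and $g_0=W+1$. Put $\delta(0)=0$, put $\delta(g)=-2$ if $g_0-g\in S$, and put $\delta(g)=-1$ otherwise. The values at two nonzero points add up to at most $-2$, so $\delta$ is superadditive. The equation $\bar\beta=\delta$ says that, up to an additive constant,

$$H=0\ \text{ on }S,\qquad H(g_0)=-2,\qquad H=-1\ \text{ elsewhere}.\tag{6}$$

We show that (6) can be achieved exactly when $S$ is a subset-sum set.

Suppose $S=\Sigma(I)$. Take a variable with column $a$ and coefficient 0 for each member $a$ of $I$. Take also a variable with column $g$ and coefficient $\delta(g)$ for each $g\ne0$. Then $H=0$ on $S$. For $g\notin S$, we have $H(g)=-1$ if $\delta(g-s)=-1$ for some $s\in S$, and $H(g)=-2$ otherwise.

The latter case means that $S+(g_0-g)\subseteq S$ in $\mathbb Z_q$. This holds for $g=g_0$. It fails for every other $g$: if $S+t\subseteq S$ with $t\ne0$, then $t\in S$, and $W+t\in[W+1,2W]$ would lie in $S$. So (6) holds.

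Conversely suppose that (6) holds up to a constant. The right-hand sides at which $H$ is largest are those reached by setting $x_j=1$ when $\pi_j>0$, and $x_j=0$ when $\pi_j<0$. Hence, in $\mathbb Z_q$,

$$S=g^*+\sum_{j:\,\pi_j=0}\{0,a_j\}$$

for some $g^*$. Replacing $a_j$ by $-a_j$ changes only $g^*$, and zero columns may be dropped. So we may assume that these $a_j$ lie in $[1,W]$. Also $g^*\in S$.

A member of $S$ plus one of the $a_j$ is at most $2W<q$. Adding the $a_j$ to $g^*$ one at a time therefore never requires reduction modulo $q$, and the displayed equation holds in $\mathbb Z$. As $0\in S$, we get $g^*=0$, and $S$ is a subset-sum set. ∎

## 6. Conclusions

Superadditivity is a necessary condition on the lifting function of a maximal inequality for the 0-1 Master Polytope. Unless P = NP, no further condition checkable in time polynomial in the size of the table makes it sufficient, even on extreme rays. Unconditionally, no polynomial-size family of linear conditions such as (3) describes the convex hull of these functions. The obstruction comes from the upper bounds: the sums attainable with unrestricted variables form a semigroup, which is recognized by testing pairs, while those attainable with 0-1 variables are hard to recognize.

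Theorem 4.7 rules out one way of obtaining the ordered facets, namely as exactly the vertices of a compactly described polytope. It does not rule out other methods of listing them.

Two questions remain. Theorem 4.5 shows that realizable rays are exponentially rare on one face of $\Delta(b)$, but we have not shown that their proportion among all extreme rays tends to zero. Also, our exponent $\varepsilon$ is small, and it would be of interest to know whether $\operatorname{xc}(L(b))$ is exponential in $b$.
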